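\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Sq}{Sq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\title{Strategy Sets on which Projected Solutions Always Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2018 Cotrina and Z\'u\~niga defined projected solutions of quasi-equilibrium problems over an arbitrary set $C$, and proved their existence for convex $C$. We determine exactly which closed subsets of a finite dimensional normed space can take the place of the convex ones. When the set and the norm are semialgebraic, all convex games played on copies of $C$ have a projected solution if and only if every set of nearest points in $C$ is acyclic over $\Q$. For arbitrary closed sets the condition is acyclicity in some Morava K-theory. The proof of necessity uses the nilpotence theorem of stable homotopy theory. The condition reduces to convexity for the Euclidean norm, and it holds for sparse vectors under the maximum norm. We show that it also holds for a set which is not contractible, and we obtain in this way a non-contractible sun. Finally, for an asymmetric norm, we give a set on which all quasi-equilibrium problems have projected solutions while some game has none.
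\bigskip

\noindent{\bf Keywords}: Quasi-equilibrium problem, Projected solution, Generalized Nash equilibrium, Metric projection, Acyclic set, Sun
\bigskip

\noindent{\bf MSC (2020)}: 49J40, 91A10, 41A65, 55M20, 55P42
\end{abstract}

\section{Introduction}

Let $f:\R^n\times\R^n\to\R$ be a bifunction and let $A\subset\R^n$. The \emph{equilibrium problem} of Blum and Oettli \cite{BO} asks for $z\in A$ with $f(z,y)\geq0$ for all $y\in A$. In a \emph{quasi-equilibrium problem}, $A$ is replaced by the value at $z$ of a constraint map $K:C\tos\R^n$. If $K$ does not take its values in $C$, it may have no fixed point. One then looks for a \emph{projected solution}, that is, for a point $x\in C$ such that
\begin{align}\label{QEP}
\mbox{there is }z\in K(x)\mbox{ with }x\in P_C(z)\mbox{ and }f(z,y)\geq0\mbox{ for all }y\in K(x).\tag{QEP}
\end{align}
Here $P_C(z)$ is the set of points of $C$ nearest to $z$. The Minty version reads
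\begin{align}\label{MQEP}
\mbox{there is }z\in K(x)\mbox{ with }x\in P_C(z)\mbox{ and }f(y,z)\leq0\mbox{ for all }y\in K(x).\tag{MQEP}
\end{align}
For $f=0$ and single-valued $K$, this is the problem solved by the best approximation theorem of Ky Fan \cite{Fan}.

The principal example is the \emph{generalized Nash equilibrium problem} (GNEP). Player $\nu\in\{1,\dots,p\}$ has a strategy set $C_\nu\subset\R^{n_\nu}$, a cost $\theta_\nu$, and a constraint set $K_\nu(x^{-\nu})\subset\R^{n_\nu}$ which depends on the strategies $x^{-\nu}$ of the others. A point $x\in\prod_\nu C_\nu$ is a projected solution if there is $z$ such that, for every $\nu$,
\begin{align}\label{GNEP}
x^\nu\in P_{C_\nu}(z^\nu)\mbox{ and }z^\nu\mbox{ minimizes }\theta_\nu(\cdot,z^{-\nu})\mbox{ on }K_\nu(x^{-\nu}).\tag{GNEP}
\end{align}

Projected solutions are due to Aussel, Sultana and Vetrivel \cite{ASV}, whose motivation came from bidding in electricity markets. Cotrina and Z\'u\~niga \cite{CZ} extended them to equilibrium problems and proved existence for lower semicontinuous constraint maps. Further existence theorems are in \cite{BC,CGL,BMR}. The definition makes sense for every closed set $C$ and every norm, and a remark in \cite{CZ} proposes to use other maps that behave like the projection. Nevertheless, all these theorems assume that $C$ is convex. This excludes natural families of admissible strategies, such as bids with a limited number of non-zero blocks.

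Our aim is to find the exact condition on $C$. We prove in Theorem \ref{main} that projected solutions exist for all convex games played on copies of $C$, with any number of players, if and only if the sets $P_C(z)$ are acyclic. For semialgebraic data, acyclicity refers to rational cohomology. For general closed sets it refers to one of the Morava K-theories, among which we count ordinary cohomology over the prime fields. Under this condition the two main theorems of \cite{CZ} hold in full.

Two examples show that the form of this answer is forced. First, ``acyclic'' cannot be replaced by ``contractible'': in Theorem \ref{torsion} the condition holds for a polyhedral subset of a normed space which has $2$-torsion in its homology. Existence on that set cannot be obtained from continuous selections or approximations of $P_C$. The set is also a sun in the sense of approximation theory, and we know of no earlier non-contractible sun in a finite dimensional normed space (see \cite{AT} for the topology of suns, and \cite{Tsarkov} for a sun whose intersection with a ball is disconnected). Second, the number of players matters: in Theorem \ref{players} all quasi-equilibrium problems on $C$ have projected solutions, but some game on copies of $C$ has none.

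The sufficiency of acyclicity follows a classical pattern, that of Eilenberg and Montgomery \cite{EM} and Vlasov \cite{Vlasov}, combined with the selection argument of Cubiotti \cite{Cubiotti} and of \cite{CZ}. The new points are the necessity and the examples. For the necessity, we observe that adding players amounts to taking smash powers of the projection of the graph of $P_C$ onto its domain. The nilpotence theorem \cite{DHS,HS} then shows that this projection is detected by a cohomology theory, and the triangle inequality turns this into acyclicity. Essential projections of graphs are familiar in game theory from the work of Mertens \cite{Mertens}. The sources of the ideas behind the examples are given in Remark \ref{credit}.

Section \ref{preli} collects the definitions and the results that we quote. Section \ref{relations} relates acyclicity, essential maps and coincidence points. Section \ref{results} contains the characterization and the two examples. In Section \ref{applications} we apply it to best approximation and to problems with sparse strategies.

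\section{Basic definitions and preliminaries}\label{preli}

The Euclidean norm is denoted by $|\cdot|$. Distances are measured by a \emph{gauge} $\gamma$, that is, a convex and positively homogeneous function on $\R^n$ with $\gamma(v)>0$ for $v\neq0$. Every norm is a gauge. A \emph{ball} is a set $B(z,r)=\{x:\gamma(x-z)\leq r\}$ with $r\geq0$. Throughout, $C\subset\R^n$ is non-empty and closed, and
\[
d(z)=\min_{x\in C}\gamma(x-z),\qquad P_C(z)=C\cap B(z,d(z)),\qquad G_C=\{(z,x):x\in P_C(z)\}.
\]
The function $d$ is continuous and $G_C$ is closed. The map
\[
\pi_C:G_C\to\R^n,\qquad \pi_C(z,x)=z,
\]
is proper and surjective. A product of spaces carries the gauge $(\sum_\nu\gamma_\nu^2)^{1/2}$, so the projection onto a product of sets is the product of the projections.

A set-valued map $\Phi$ is \emph{lower semicontinuous} (lsc) if $\{w:\Phi(w)\cap V\neq\emptyset\}$ is open for each open $V$. Three operations preserve this property (see \cite[Section 4]{CZ}): taking convex hulls, intersecting with a map that has open graph, and replacing $\Phi$ on a closed set by a smaller map which is lsc on that set.

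\begin{theorem}[Michael {\cite[Theorem 3.1$'''$]{Michael}}]\label{michael}
An lsc map from a metric space to $\R^n$ whose values are non-empty and convex has a continuous selection.
\end{theorem}

All spaces below are locally compact, separable and metrizable. We write $W^+$ for the one-point compactification of $W$, based at $\infty$, and $S^m=(\R^m)^+$.

\begin{definition}
A proper map $\Pi:W\to\R^m$ is \emph{essential} if its extension $\Pi^+:W^+\to S^m$ is not null-homotopic as a based map.
\end{definition}

For a prime $\ell$ and $0\leq h\leq\infty$, let $\mathsf K(h)$ be the Morava K-theory of height $h$ at $\ell$. By convention, $\mathsf K(0)$ is cohomology with coefficients in $\Q$, and $\mathsf K(\infty)$ is cohomology with coefficients in $\F_\ell$. Let $\cE$ be the family of all these theories, for all primes. Each $E\in\cE$ is extended from finite polyhedra to compact spaces in the manner of \v Cech, and $E_c^*(W)$ is the reduced cohomology of $W^+$. We denote by $o$ the canonical generator of $E_c^m(\R^m)$. A compact space $Y$ is \emph{$E$-acyclic} if it is non-empty and every class in $E^*(Y)$ is a multiple of $1$ by an element of the coefficient ring.

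We use the following standard properties; for the last two see \cite[Proposition 1.5.2]{Ravenel}.
\begin{itemize}
\item[(E1)] $E^*$ is homotopy invariant and has exact sequences for compact pairs and Mayer--Vietoris sequences for closed covers. Moreover, $E^*(Y,A)=E_c^*(Y\setminus A)$.
\item[(E2)] $E^*(\bigcap_jY_j)=\varinjlim E^*(Y_j)$ for every decreasing sequence of compact sets.
\item[(E3)] $E$ is multiplicative, its coefficient ring is a graded field, and the cross product $E_c^*(W)\otimes E_c^*(W')\to E_c^*(W\times W')$ over this ring is an isomorphism.
\item[(E4)] An $E$-acyclic finite polyhedron is acyclic over $\Q$.
\end{itemize}
A continuous map $g$ from $W$ to a compact space $Y$ lets $E^*(Y)$ act on $E_c^*(W)$, by $\beta\cdot\omega=(g,\mathrm{id})^*(\beta\times\omega)$. This action commutes with extension by zero from open subsets of $W$.

The one deep result that we need is the nilpotence theorem of Devinatz, Hopkins and Smith \cite{DHS}, in the form given in \cite[Theorem 3]{HS}.

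\begin{theorem}[Nilpotence]\label{nilpotence}
Let $g$ be a map from a finite spectrum to an $\ell$-local spectrum. If $\mathsf K(h)_*g=0$ at the prime $\ell$ for all $0\leq h\leq\infty$, then some smash power of $g$ is null.
\end{theorem}

It enters only through the next consequence.

\begin{corollary}\label{powers}
Let $\Pi:W\to\R^m$ be proper, with $\Pi^*o=0$ in $E_c^m(W)$ for every $E\in\cE$. Then there are integers $a\geq1$ and $b\geq0$ such that
$\Pi\times\dots\times\Pi\times\mathrm{id}:W^a\times\R^b\to\R^{am+b}$ is not essential.
\end{corollary}
\begin{proof}
Write $W^+$ as the inverse limit of a sequence of based finite polyhedra $Y_j$. After discarding some terms, $\Pi^+$ factors up to homotopy through a map $\varphi:Y_1\to S^m$. Let $Y_j^\vee$ be the Spanier--Whitehead dual of $Y_j$, let $\mathbf Y$ be the homotopy colimit of the spectra $\Sigma^mY_j^\vee$, and let $g\in\pi_0\mathbf Y$ be given by the dual of $\varphi$. Then $E_0\mathbf Y=E_c^m(W)$, and the Hurewicz image of $g$ is $\Pi^*o$. Hence $E_*g=0$ for every $E\in\cE$.

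The rational case shows that $g$ has finite order, so $g$ vanishes after localization at all but finitely many primes. Applying Theorem \ref{nilpotence} at each remaining prime, we find $a$ such that $g^{\wedge a}$ vanishes at every prime. Thus $g^{\wedge a}=0$. Now $\pi_0(\mathbf Y^{\wedge a})$ is the direct limit of the groups of stable maps $Y_j^{\wedge a}\to S^{am}$. Therefore some suspension $\Sigma^b(\Pi^+)^{\wedge a}$ is null-homotopic, which is the assertion.
\end{proof}

\section{Canonical relations}\label{relations}

The implication from 3 to 1 in the next result is the Vietoris--Begle theorem, and for ordinary cohomology the equivalence of 2 and 3 is known (see \cite{AT}). The important implication is the one from 1 to 2. It says that, for a metric projection, the Vietoris--Begle theorem has a converse.

\begin{proposition}\label{converse}
For each $E\in\cE$ the following are equivalent:
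\begin{enumerate}
\item $\pi_C^*o\neq0$ in $E_c^n(G_C)$;
\item every non-empty intersection of $C$ with a ball is $E$-acyclic;
\item $P_C(z)$ is $E$-acyclic for every $z\in\R^n$.
\end{enumerate}
If they hold, then $\pi_C$ is essential.
\end{proposition}
\begin{proof}
The last sentence and the implication from 2 to 3 are clear.

\emph{1 implies 2.} Let $Q=C\cap B(z_0,r)$ be non-empty, and let $\alpha\in E^*(Q)$ be homogeneous. By (E2), $\alpha$ is the restriction of a class $\alpha'$ on $Q'=C\cap B(z_0,r')$, for some $r'>r$. Consider the open subset $G'=\{(z,x)\in G_C:\gamma(x-z_0)<r'\}$ of $G_C$ and the homotopy
\[
h_t:Q\times G_C\to\R^n,\qquad h_t(y,z,x)=z-(1-t)z_0-ty\qquad(0\leq t\leq1).
\]
If $h_t(y,z,x)=0$, then $z$ lies on the segment from $z_0$ to $y$. Since $x\in P_C(z)$ and $y\in C$,
\[
\gamma(x-z_0)\leq\gamma(x-z)+\gamma(z-z_0)\leq\gamma(y-z)+\gamma(z-z_0)=\gamma(y-z_0)\leq r,
\]
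so $(z,x)\in G'$. If moreover $t=1$, then $z=y\in C$, and hence $x=y$.

The class $\beta=1\times\alpha'-\alpha\times1\in E^*(Q\times Q')$ vanishes on $\{(y,y):y\in Q\}$. By (E2) it vanishes on a compact neighborhood $\Delta$ of this set in $Q\times Q'$. As $\pi_C$ is proper, the sets $\{(t,y,z,x):|h_t(y,z,x)|\leq\delta\}$ are compact. We can therefore fix $\delta>0$ such that
\begin{align}
|h_t(y,z,x)|\leq\delta&~\Rightarrow~(z,x)\in G',\label{inside}\\
|h_1(y,z,x)|\leq\delta&~\Rightarrow~(y,x)\in\Delta.\label{diagonal}
\end{align}
Let $c:S^n\to S^n$ be a based map, homotopic to the identity, which sends $\{|v|\geq\delta\}$ to $\infty$. By \eqref{inside}, the maps $c\circ h_t$ form a based homotopy $(Q\times G')^+\to S^n$. So the class
\[
\omega=(c\circ h_t)^*o\in E_c^n(Q\times G')
\]
does not depend on $t$. We let $\beta$ act through the map $(y,z,x)\mapsto(y,x)$ and compute $\beta\cdot\omega$ in two ways.

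Taking $t=1$, we see that $\omega$ is the extension by zero of a class on the open set $\{|h_1|<\delta\}$. By \eqref{diagonal} this set is mapped into $\Delta$. Hence $\beta\cdot\omega=0$.

The map $h_0$ does not depend on $y$, so $\omega=1\times u$ with $u\in E_c^n(G')$. The extension of $u$ by zero to $G_C$ is $\pi_C^*o$, and thus $u\neq0$. We obtain
\[
0=\beta\cdot\omega=1\times(\alpha'\cdot u)-\alpha\times u.
\]
By (E3) this is an identity in the tensor product $E^*(Q)\otimes E_c^*(G')$ over a graded field. Let $\bar\alpha$ be the image of $\alpha$ in the quotient of $E^*(Q)$ by the multiples of $1$. Then $\bar\alpha\otimes u=0$, and so $\bar\alpha=0$.

\emph{3 implies 1.} A box is a product of compact intervals, possibly degenerate. We show by induction on its dimension that $\pi_C^{-1}(I)$ is $E$-acyclic for every box $I$. Dimension zero is the hypothesis. Suppose that a class on $\pi_C^{-1}(I)$ is not a multiple of $1$, and bisect a longest side of $I$. The preimage of the common face of the two halves is acyclic. By the Mayer--Vietoris sequence, the class is not a multiple of $1$ over one of the halves. Repeating this, we get boxes which shrink to a point $z$, and (E2) contradicts the acyclicity of $P_C(z)$.

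By (E1), $\pi_C^*$ is then an isomorphism over every finite union of boxes, and hence over $(I,\partial I)$ for every cube $I$. Letting the cubes exhaust $\R^n$, we conclude that $\pi_C^*:E_c^*(\R^n)\to E_c^*(G_C)$ is an isomorphism.
\end{proof}

Next we express essentiality by means of coincidence points.

\begin{proposition}\label{coincidence}
Let $\Pi:W\to\R^m$ be a proper map.
\begin{enumerate}
\item If $\Pi$ is essential, then for every bounded continuous $k:W\to\R^m$ there is $w$ with $k(w)=\Pi(w)$.
\item If $\Pi$ is not essential, then there is a bounded continuous $k:W\times\R\to\R^m\times\R$ such that $k(w,t)\neq(\Pi(w),t)$ for all $(w,t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item The maps $\Pi-tk$, $0\leq t\leq1$, form a proper homotopy. If $\Pi-k$ had no zero, its extension would take values in $S^m\setminus\{0\}$, which contracts to $\infty$.

\item Let $h_t:W^+\to S^m$ be a based homotopy from $\Pi^+$ to the constant map. By compactness there is $M>0$ such that $|h_t(w)|>1$ for all $t$ whenever $|\Pi(w)|>M$. Define $\sigma:S^m\to(\R^m\times\R)\setminus\{0\}$ by
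\[
\sigma(v)=\bigl((1-|v|)v,\,2|v|-1\bigr)\mbox{ if }|v|\leq1,\qquad\sigma(v)=(0,1)\mbox{ otherwise}.
\]
Let $\rho$ be the radial retraction of $\R^m$ onto its Euclidean unit ball. The map
\[
\Phi(w,t)=\left\lbrace\begin{array}{cl}
(0,1),&t\geq1\\
\sigma(h_t(w)),&0\leq t\leq1\\
\sigma\bigl((1+t)\rho(\Pi(w))\bigr),&-1\leq t\leq0\\
(0,-1),&t\leq-1
\end{array}\right.
\]
is continuous and has no zero. Let $L$ be the compact set where $|\Pi(w)|\leq M$ and $|t|\leq1$. Outside $L$, the segment from $\Phi(w,t)$ to $(\Pi(w),t)$ avoids the origin. Indeed, if $|t|>1$, the last coordinates of its ends have the same sign. If $|\Pi(w)|>M$, the first component of $\Phi(w,t)$ is a non-negative multiple of $\Pi(w)$.

Choose a continuous $\lambda:W\times\R\to[0,1]$ which has compact support and equals $1$ on $L$. Then $\Psi=\lambda\Phi+(1-\lambda)(\Pi\times\mathrm{id})$ has no zero, and $k=(\Pi\times\mathrm{id})-\Psi$ has compact support.\qedhere
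\end{enumerate}
\end{proof}

\section{Main results}\label{results}

We begin with existence. For a constraint map $K:C\tos\R^n$ and a bifunction $f$, let
\[
D=\{(z,x)\in G_C:~z\in K(x)\},
\]
and define $R,R':D\tos\R^n$ by
\[
R(z,x)=\{y\in K(x):f(z,y)<0\},\qquad R'(z,x)=\{y\in K(x):f(y,z)>0\}.
\]
Recall that $f$ is \emph{properly quasimonotone} on a convex set if $\min_if(y_i,z)\leq0$ whenever $y_1,\dots,y_m$ belong to the set and $z\in\co\{y_1,\dots,y_m\}$.

\begin{definition}
Suppose that $K$ is lsc with non-empty convex values, $K(C)$ is bounded and $D$ is closed. We say that
\begin{itemize}
\item \eqref{QEP} is \emph{admissible} if $R$ is lsc with convex values and $f(z,z)\geq0$ for $(z,x)\in D$;
\item \eqref{MQEP} is \emph{admissible} if $R'$ is lsc and $f$ is properly quasimonotone on $\co(K(C))$.
\end{itemize}
A GNEP is a \emph{convex game} if each $K_\nu$ is lsc with closed graph, bounded range and non-empty convex values, and each $\theta_\nu$ is continuous on the whole space and convex in the variable of player $\nu$.
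\end{definition}

Admissibility collects the assumptions on $K$ and $f$ in the two main theorems of \cite{CZ}. Those theorems are the case of a compact convex set and the Euclidean norm in the next one.

\begin{theorem}\label{existence}
Assume that $\pi_C$ is essential. This holds, in particular, if for some $E\in\cE$ all the sets $P_C(z)$ are $E$-acyclic. Then every admissible \eqref{QEP} and every admissible \eqref{MQEP} on $C$ has a projected solution.
\end{theorem}
\begin{proof}
Let $S=R$ in the first case and $S=\co(R')$ in the second. In both cases $S$ is lsc and convex valued, $S(z,x)\subset K(x)$, and $z\notin S(z,x)$ on $D$. If there is no projected solution, then $S$ has no empty value. The map on $G_C$ which equals $S(z,x)$ on $D$ and $K(x)$ off $D$ is then lsc with non-empty convex values. By Theorem \ref{michael} it has a continuous selection $k$, which is bounded. Proposition \ref{coincidence} gives $(z,x)\in G_C$ with $z=k(z,x)\in K(x)$. So $(z,x)\in D$ and $z\in S(z,x)$, a contradiction.
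\end{proof}

We can now state our main result.

\begin{theorem}\label{main}
Let $C$ be a non-empty closed subset of $\R^n$, endowed with any gauge. The following are equivalent:
\begin{enumerate}
\item for every $p$, every convex game with $C_1=\dots=C_p=C$ has a projected solution;
\item for every $p$, every admissible \eqref{QEP} on $C^p$ has a projected solution;
\item there is $E\in\cE$ such that $P_C(z)$ is $E$-acyclic for every $z$;
\item there is $E\in\cE$ such that every non-empty intersection of $C$ with a ball is $E$-acyclic.
\end{enumerate}
\end{theorem}

The proof requires a lemma which turns a map without coincidence points into a game.

\begin{lemma}\label{game}
Let $k=(k^1,\dots,k^q):(G_C)^q\to(\R^n)^q$ be bounded and continuous, with $k(z,x)\neq z$ for all $(z,x)\in(G_C)^q$. Then some convex game with $3q$ players, all with strategy set $C$, has no projected solution.
\end{lemma}
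\begin{proof}
By Tietze's theorem, $k$ extends to a bounded continuous map on $(\R^n)^q\times(\R^n)^q$. Let $B$ be a ball containing the range of every $k^i$, and let $\rho$ be a retraction of $\R^n$ onto a ball containing $P_C(B)$. For $i=1,\dots,q$ define
\[
\begin{array}{ll}
K_i=B,&\theta_i(z)=\bigl|z^i-k^i\bigl((z^{q+1},\dots,z^{2q}),(z^{2q+1},\dots,z^{3q})\bigr)\bigr|^2,\\[2pt]
K_{q+i}=B,&\theta_{q+i}(z)=|z^{q+i}-z^i|^2,\\[2pt]
K_{2q+i}=\{\rho(x^i)\},\quad&\theta_{2q+i}(z)=0.
\end{array}
\]
This is a convex game. Suppose that $x$ and $z$ satisfy \eqref{GNEP}. For $i\leq q$ we have $z^i\in B$ and $x^i\in P_C(z^i)$. Hence $z^{q+i}=z^i$ and $z^{2q+i}=\rho(x^i)=x^i$. The optimality of the first $q$ players now gives
\[
(z^1,\dots,z^q)=k\bigl((z^1,\dots,z^q),(x^1,\dots,x^q)\bigr),
\]
contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Statements 3 and 4 are equivalent by Proposition \ref{converse}. If 3 holds, then the values of $P_{C^p}$ are $E$-acyclic by (E3), and Theorem \ref{existence} gives 2.

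Assume 2 and consider a convex game. As in \cite{CZ}, take $K(x)=\prod_\nu K_\nu(x^{-\nu})$ and the Nikaid\^o--Isoda bifunction
\[
f(z,y)=\sum_\nu\bigl(\theta_\nu(y^\nu,z^{-\nu})-\theta_\nu(z)\bigr).
\]
The map $K$ is lsc with closed graph, and $f$ is continuous, convex in $y$ and zero on the diagonal. So \eqref{QEP} is admissible. Testing a projected solution with the points $y=(y^\nu,z^{-\nu})$ gives \eqref{GNEP}. Thus 1 holds.

Finally, assume that 3 fails. By Proposition \ref{converse}, $\pi_C^*o=0$ for every $E\in\cE$. By Corollary \ref{powers}, the natural map $(G_C)^a\times\R^b\to\R^{an+b}$ is not essential for some $a$ and $b$. By Proposition \ref{coincidence}, there is a bounded continuous map
\[
\tilde k:(G_C)^a\times\R^{b+1}\to\R^{an}\times\R^{b+1}
\]
which has no coincidence point with $\pi_C\times\dots\times\pi_C\times\mathrm{id}$. Choose $q$ with $(q-a)n\geq b+1$. Define $k$ on $(G_C)^q$ by applying $\tilde k$ to the first $a$ factors and to the first $b+1$ coordinates of $(z^{a+1},\dots,z^q)$, and completing the result with zeros. Then $k(z,x)\neq z$ everywhere, and Lemma \ref{game} shows that 1 fails.
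\end{proof}

By (E4), only rational cohomology is needed for the sets met in practice.

\begin{corollary}\label{tame}
Suppose that every $P_C(z)$ is homeomorphic to a finite polyhedron, as is the case when $C$ and $\gamma$ are semialgebraic. Then all convex games on copies of $C$ have a projected solution if and only if every $P_C(z)$ is acyclic over $\Q$. Equivalently, every non-empty intersection of $C$ with a ball is acyclic over $\Q$.
\end{corollary}

One might expect that the sets in this corollary are contractible, and that a single copy of $C$ is enough in statement 2 of Theorem \ref{main}. The next two results refute this.

\begin{theorem}\label{torsion}
There are a finite dimensional normed space $X$ and a finite union $C\subset X$ of closed convex polyhedra such that
\begin{enumerate}
\item all convex games on copies of $C$ have a projected solution;
\item $C$ is not acyclic over $\F_2$, and so it is not contractible;
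\item for small $\varepsilon>0$, no continuous $s:X\to C$ satisfies $\|s(z)-z\|\leq d(z)+\varepsilon$ for all $z$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{players}
There are a gauge and a finite union $C$ of closed convex polyhedra such that every admissible \eqref{QEP} or \eqref{MQEP} on $C$ has a projected solution, while some convex game on copies of $C$ has none.
\end{theorem}

Both sets come from one construction. Let $[N]=\{1,\dots,N\}$. An \emph{increasing family} on $[N]$ is a family $\cU$ of subsets which contains $[N]$, does not contain $\emptyset$, and is closed under taking supersets. Put
\[
X_N=\Bigl\{y\in\R^N:\sum_jy_j=-1\Bigr\},\qquad O_J=\{y\in\R^N:y_j\geq0\mbox{ for all }j\in J\},
\]
\[
C_\cU=X_N\cap\bigcup_{A\in\cU}O_A.
\]
We identify $X_N$, by a translation, with the vector space $\{v:\sum_jv_j=0\}$.

For $J\subset[N]$, consider the simplicial complex $\Lambda_J=\{B\subset J:J\setminus B\in\cU\}$. For a field $\F$, let $b_\F(\cU,J)$ be the total dimension of the homology of its augmented chain complex. This number is $0$ if $\Lambda_J$ has no member, and it is $1$ if $\Lambda_J=\{\emptyset\}$. We call $J$ \emph{active over $\F$} if $b_\F(\cU,J)\neq0$.

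A point of $X_N$ belongs to $C_\cU$ exactly when the set of its negative coordinates belongs to $\Lambda_{[N]}$. Hence $L_\cU=\{y\in C_\cU:y\leq0\}$ is a geometric realization of $\Lambda_{[N]}$. With $y^-=\max(-y,0)$, the homotopy
\begin{align}\label{deformation}
(y,t)\mapsto(1-t)y-t\,y^-/\|y^-\|_1
\end{align}
does not change the set of negative coordinates. It is thus a deformation retraction of $C_\cU$ onto $L_\cU$, and it preserves $C_\cU\cap\{y\leq w\}$ for every $w\geq0$.

\begin{lemma}\label{nerve}
Let $\Omega\subset X_N$ be a convex polytope, and let $J_0\subset[N]$ be such that $y_j<0$ on $\Omega$ for every $j\notin J_0$. If $\Omega$ meets $O_J$ for every $J\subset J_0$ which is active over $\F$, then $\Omega\cap C_\cU$ is empty or acyclic over $\F$.
\end{lemma}
\begin{proof}
For $A\subset J$, let $[A,J]=\{t\in\R^N:\one_A\leq t\leq\one_J\}$, a face of the unit cube. For a family $\cD$ closed under taking subsets, let $Y(\cD)$ be the cubical complex formed by the faces $[A,J]$ with $A\in\cU$ and $J\in\cD$.

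Take $\cD=\{J:\Omega\cap O_J\neq\emptyset\}\subset2^{J_0}$. The subcomplexes $Y_A=\{t\in Y(\cD):t\geq\one_A\}$, $A\in\cU$, cover $Y(\cD)$ and satisfy $Y_A\cap Y_{A'}=Y_{A\cup A'}$. The set $Y_A$ is star-shaped about $\one_A$ if $A\in\cD$, and it is empty otherwise. The polytopes $\Omega\cap O_A$, $A\in\cU$, cover $\Omega\cap C_\cU$ and have the same nerve. By the nerve theorem \cite[Theorem 10.6]{Bjorner}, $\Omega\cap C_\cU$ is homotopy equivalent to $Y(\cD)$.

Now add to $\cD$ the remaining subsets of $J_0$, one at a time and in order of size. Adding $J$ adds the cells $[A,J]$ with $A\in\cU$ and $A\subset J$. Under the correspondence $[A,J]\mapsto J\setminus A$, the relative cellular chain complex is the augmented chain complex of $\Lambda_J$, up to a shift. It is exact, because $J$ is not active. So $Y(\cD)$ has the homology of $Y(2^{J_0})$, which is empty or star-shaped about $\one_{J_0}$.
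\end{proof}

Let $\cU$ and $\cV$ be increasing families on $[m]$ and $[N]$. For $A\subset[m]\times[N]$ write $A_i=\{j:(i,j)\in A\}$. The \emph{substitution} $\cU\circ\cV$ is the increasing family of all $A$ such that $\{i:A_i\in\cV\}\in\cU$. The next lemma is a form of a formula of Ayzenberg \cite{Ayzenberg}; we include a proof.

\begin{lemma}\label{substitution}
For $J\subset[m]\times[N]$ and $I=\{i:J_i\neq\emptyset\}$,
\[
b_\F(\cU\circ\cV,J)=b_\F(\cU,I)\prod_{i\in I}b_\F(\cV,J_i).
\]
\end{lemma}
\begin{proof}
For $i\in I$, let $T_i$ be the augmented chain complex of the full simplex on $J_i$, which is exact. Let $V_i$ be its subcomplex spanned by the sets $B$ with $J_i\setminus B\in\cV$. The left-hand side is the dimension of the homology of
\begin{align}\label{tensor}
\sum_{A\in\cU,\ A\subset I}\ \bigotimes_{i\in A}V_i\otimes\bigotimes_{i\in I\setminus A}T_i\ \subset\ \bigotimes_{i\in I}T_i.
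\end{align}
Split $V_i$ into an exact complex and a complex with zero differential, and choose in $T_i$ a primitive for each element of a basis of the latter. Together with $V_i$, these primitives span an exact subcomplex of $T_i$, which has an exact complement. Thus $T_i$ is a direct sum of complexes with basis $\{e,\partial e\}$, and $V_i$ is spanned by part of the resulting basis. The summands are of three kinds: $V_i$ contains both basis vectors, neither of them, or only $\partial e$. There are $b_\F(\cV,J_i)$ summands of the third kind.

Accordingly, \eqref{tensor} is a direct sum indexed by the choices of one summand for each $i\in I$. If some chosen summand is of one of the first two kinds, the corresponding term is a tensor product with an exact complex, and so it is exact. If all are of the third kind, the term is isomorphic, up to a shift, to the complex which defines $b_\F(\cU,I)$.
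\end{proof}

\begin{proof}[Proof of Theorem \ref{torsion}]
Let $\cU_1$ be the increasing family on $[6]$ for which $\Lambda_{[6]}$ is the six-vertex triangulation of the real projective plane. The set $[6]$ is active over $\F_2$ but not over $\Q$. So every set which is active over $\Q$ has at most $5$ elements. Let $\cU=\cU_1\circ\cU_1\circ\cU_1\circ\cU_1$, a family on $N=6^4=1296$ points. By Lemma \ref{substitution}, $[N]$ is active over $\F_2$, while every set which is active over $\Q$ has at most $5^4=625<N/2$ elements.

Let $X=X_N$ with the maximum norm, and let $C=C_\cU$. Consider a ball $\Omega=B(z,r)$ of $X$, and put $J_0=\{j:z_j+r\geq0\}$. If $J\subset J_0$ has $m\leq N/2$ elements, the point given by
\[
y_j=z_j+r\quad(j\in J),\qquad y_j=z_j-\frac{m}{N-m}\,r\quad(j\notin J)
\]
belongs to $\Omega\cap O_J$. By Lemma \ref{nerve}, $\Omega\cap C$ is empty or acyclic over $\Q$. Theorem \ref{main} gives part 1.

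Part 2 holds because $C$ deforms onto $L_\cU$ and $[N]$ is active over $\F_2$.

A map $s$ as in part 3 moves the points of the compact set $L_\cU$ by at most $\varepsilon$. Since $C$ is a neighborhood retract, for small $\varepsilon$ the restriction of $s$ to $L_\cU$ is homotopic in $C$ to the inclusion. This restriction is null-homotopic, as it extends to $X$. The inclusion is a homotopy equivalence, so we contradict part 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{players}]
Choose $\cU$ so that $\Lambda_{[N]}$ triangulates the complex projective plane. Let $C=C_\cU$ and $L=L_\cU$, and give $X_N$ the gauge $\gamma(v)=\max_jv_j$. Put $n=N-1$ and $w(z)=z+d(z)\one$, where $\one=(1,\dots,1)$. Then
\[
P_C(z)=C\cap\{y\leq w(z)\}.
\]
Let $Z$ be the closed set $\{z\in X_N:w(z)\geq0\}$.

If $z\notin Z$, then $J_0=\{j:w_j(z)\geq0\}$ is not all of $[N]$. Lowering one coordinate of $w(z)$ outside $J_0$ by $Nd(z)$, we get a point of $B(z,d(z))\cap O_{J_0}$. By Lemma \ref{nerve}, $P_C(z)$ is acyclic over $\F_2$. Over $Z$, the homotopy \eqref{deformation} is a proper fiberwise deformation retraction of $\pi_C^{-1}(Z)$ onto $Z\times L$.

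For $z=-\one/N$ we have $w(z)=0$ and $P_C(z)=L$, which is not acyclic over $\Q$. By Corollary \ref{tame}, some convex game on copies of $C$ has no projected solution. In view of Theorem \ref{existence}, it remains to show that $\pi_C$ is essential.

We use reduced \v Cech cohomology with coefficients in $\F_2$. Let $M\supset S^n$ be the reduced mapping cone of $\pi_C^+$, and let $M_Z\subset M$ be that of $\pi_C^{-1}(Z)^+\to Z^+$. The fibers of $\pi_C$ outside $Z$ are acyclic, so the inclusion of $M_Z$ in $M$ is a cohomology isomorphism by the Vietoris--Begle theorem. By the fiberwise deformation, $M_Z$ is homotopy equivalent to $Z^+\wedge SL$, where $SL$ is the suspension of $L$. The cohomology of $SL$ has a basis $e_3,e_5$, with $\Sq^2e_3=e_5$ and $\Sq^1=0$. A class on $M$ can therefore be written as $\xi=\alpha\otimes e_3+\alpha'\otimes e_5$, and the Cartan formula gives
\[
\Sq^2\xi=\Sq^2\alpha\otimes e_3+(\alpha+\Sq^2\alpha')\otimes e_5.
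\]
If $\Sq^2\xi=0$, then $\alpha=\Sq^2\alpha'$, and so $\xi=\Sq^2(\alpha'\otimes e_3)$. Such a class restricts to zero on $S^n$, where $\Sq^2$ vanishes.

If $\pi_C$ were not essential, there would be a retraction $g:M\to S^n$. The class $g^*o$ would be annihilated by $\Sq^2$ and would restrict to $o\neq0$ on $S^n$. This is a contradiction.
\end{proof}

\begin{remark}\label{credit}
The use of the six-vertex projective plane to separate $\Q$ from $\F_2$ goes back to Reisner \cite{Reisner}. Widening a gap by repeated substitution is a standard device for Boolean functions, see \cite{NW}. The behavior of products in Theorem \ref{players} is reminiscent of the examples for the fixed point property in \cite{Bredon}.
\end{remark}

\begin{remark}
Three points are left open. We do not know whether the theories $\mathsf K(h)$ with $0<h<\infty$ are really needed for sets outside the scope of Corollary \ref{tame}. Our proof gives no bound on the number of players of the game without projected solutions. Lastly, the gauge in Theorem \ref{players} is not symmetric, and we do not know whether a norm can be used there.
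\end{remark}

\section{Applications}\label{applications}

We now make the condition of Theorem \ref{main} explicit for some usual norms. We first compare it with the notion of sun, and then we obtain existence results on non-convex sets.

\subsection{Best approximation}

The set $C$ is a \emph{sun} if for each $z\notin C$ there is $x\in C$ such that $x\in P_C(z+\lambda(z-x))$ for all $\lambda\geq0$. The proof of the next lemma is Vlasov's fixed point argument \cite{Vlasov}.

\begin{lemma}\label{sun}
Suppose that for every bounded continuous $k:C\to\R^n$ there is $x\in C$ with $x\in P_C(k(x))$. Then $C$ is a sun.
\end{lemma}
\begin{proof}
By the triangle inequality, if $x\in P_C(w)$, then $x\in P_C(w')$ for every $w'$ on the segment $[w,x]$. Fix $z\notin C$ and $\lambda>0$. Let $\rho$ be the radial retraction onto a Euclidean ball centered at $0$ which contains $z-P_C(z)$, and let $k(x)=z+\lambda\rho(z-x)$. Take $x\in P_C(k(x))$. Since $z\in[k(x),x]$, we have $x\in P_C(z)$, and hence $k(x)=z+\lambda(z-x)$. So the compact sets $\{x\in P_C(z):x\in P_C(z+\lambda(z-x))\}$ are non-empty. They decrease as $\lambda$ grows, and therefore they have a common point.
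\end{proof}

The hypothesis of the lemma concerns admissible problems with $f=0$ and $K=\{k\}$. It thus holds for the set of Theorem \ref{torsion}.

\begin{corollary}
There is a finite dimensional normed space which contains a sun that is not contractible.
\end{corollary}

For smooth norms, we find that convexity cannot be relaxed at all.

\begin{corollary}\label{smooth}
Let $\gamma$ be differentiable away from the origin, as the Euclidean norm is. Then the statements of Theorem \ref{main} hold if and only if $C$ is convex. If $C$ is not convex, some admissible \eqref{QEP} with $f=0$ and single-valued $K$ has no projected solution.
\end{corollary}
\begin{proof}
If $C$ is convex, so is each $P_C(z)$. For the rest, by Lemma \ref{sun}, it is enough to recall why a sun is convex. Let $z\notin C$, and let $x$ be as in the definition of a sun. For $y\in C$ and $\mu\geq1$ we have $\gamma(x-z+(y-x)/\mu)\geq\gamma(x-z)$. Hence $\langle\nabla\gamma(x-z),y-x\rangle\geq0$, whereas $\langle\nabla\gamma(x-z),z-x\rangle=-\gamma(x-z)<0$. Thus $C$ is an intersection of half-spaces.
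\end{proof}

In general, being a sun is not sufficient. This follows from Theorem \ref{main} and the example in \cite{Tsarkov}, and also from the following one.

\begin{example}
Regard the points of $X_{12}$, with the maximum norm, as $3\times4$ matrices. Let $g(y)=\min_i\max_jy_{ij}$ and $C=\{y\in X_{12}:g(y)\geq0\}$. Given $z\notin C$, mark a row at which the minimum is attained, and one largest entry in each of the other two rows. Let $v$ be $1$ on the six marked entries and $-1$ on the other six. Then $g(z+tv)=g(z)+t$ for all real $t$. Since $g$ is $1$-Lipschitz, $z-g(z)v$ is a nearest point to $z-tv$ for every $t\geq0$. So $C$ is a sun.

On the other hand, $C=C_{\cU\circ\cV}$, where $\cU=\{[3]\}$ and $\cV$ consists of the non-empty subsets of $[4]$. By Lemma \ref{substitution} and \eqref{deformation}, $C$ is not acyclic over $\Q$. The same is then true of its intersection with some ball. By Corollary \ref{tame}, some convex game on copies of $C$ has no projected solution.
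\end{example}

\subsection{Quasi-optimization and quasi-variational inequalities}

Call $C$ \emph{solid} if, together with a point $x$, it contains every $y$ such that each $y_j$ lies between $0$ and $x_j$. Examples are the set of vectors with at most $s$ non-zero coordinates, and any set of non-negative vectors given by complementarity constraints $x_ix_j=0$.

\begin{corollary}\label{solid}
Let $\R^n$ carry the maximum norm, and let $C$ be closed and solid. Let $K:C\tos\R^n$ be lsc with closed graph, bounded range and non-empty convex values.
\begin{enumerate}
\item If $h:\R^n\to\R$ is continuous and quasiconvex, there are $x\in C$ and a minimizer $z$ of $h$ on $K(x)$ such that $x\in P_C(z)$.
\item If $T:\R^n\to\R^n$ is continuous, there are $x\in C$ and $z\in K(x)$ such that $x\in P_C(z)$ and $\langle T(z),y-z\rangle\geq0$ for all $y\in K(x)$.
\end{enumerate}
\end{corollary}
\begin{proof}
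A ball $B$ is a product of intervals. Let $m_j$ be the point of the $j$-th interval which is closest to $0$. If $x\in C\cap B$, then $m_j$ lies between $0$ and $x_j$, so the segment $[m,x]$ is contained in $C\cap B$. Hence $C\cap B$ is empty or star-shaped. Now apply Theorem \ref{existence} with $f(z,y)=h(y)-h(z)$ and with $f(z,y)=\langle T(z),y-z\rangle$.
\end{proof}

\subsection{GNEPs}

The players need not have the same strategy set or the same gauge.

\begin{corollary}
Let $C_1,\dots,C_p$ be non-empty closed sets whose sets of nearest points are all acyclic over $\Q$. For instance, each $C_\nu$ may be convex with an arbitrary gauge, or solid with the maximum norm. Then every convex game with these strategy sets has a projected solution.
\end{corollary}
\begin{proof}
By (E3), the projection onto $\prod_\nu C_\nu$ has acyclic values. Apply Theorem \ref{existence} to the Nikaid\^o--Isoda bifunction, as in the proof of Theorem \ref{main}.
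\end{proof}

In particular, suppose that bids are vectors in $\R^n$ with at most $s$ non-zero blocks, where $1\leq s<n$. With the maximum norm, every convex game has a projected solution. With the Euclidean norm, by Corollary \ref{smooth}, some convex game has none.

\end{document}
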